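# Condorcet Consistency of RLHF: A Short Proof without the Copeland Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Shi, Liu, Long and Su (2025) showed that reward modeling in Reinforcement Learning from Human Feedback (RLHF) is pairwise majority consistent and Condorcet consistent when each pair of responses receives one label. Their proof derives first-order conditions, deduces that the optimal reward follows the Copeland score, and checks the axioms for that score. We replace all three steps with one inequality, obtained by raising the rewards of an undefeated set of responses, a move that goes back to Zermelo. The proof uses no derivatives, convexity or scores. It also does not need an optimal reward to exist, which matters because none exists on any profile to which the two axioms apply. It covers every reward within $\log 2$ of the infimal loss, and this constant is sharp. One further short lemma gives Pareto optimality and completes the companion theorem on majority-vote labels, including profiles with tied majorities.

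## 1 Introduction

Large language models are commonly aligned by RLHF (Ouyang et al., 2022), in which a Bradley–Terry (BT) reward (Bradley and Terry, 1952) is fitted to human comparisons. Sorting the responses by reward turns this fit into a voting rule. When all labelers compare all pairs, the rule is the Borda count (Siththaranjan et al., 2024), which can pass over a response that beats every rival by majority.

The headline theorem of Xiao et al. (2025, Theorem 3.3) says that this failure disappears when every pair is labeled once. Their Theorem 3.4 extends the conclusion to majority-vote labels and adds two axioms. Both are proved by showing that a stationary point of the loss orders the responses by their numbers of wins, that is, by the Copeland rule.

However, the axioms ask for much less than the whole Copeland order. Moreover, the loss has no stationary point once there is a Condorcet winner. This suggests a question:

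<p align="center"><i>Can the axioms be read directly from the loss, without locating its optimum?</i></p>

In this work, we show that they can. Suppose a set of responses never loses to an outsider, and raise all its rewards together. No term of the loss increases, and the terms for its wins over outsiders tend to zero. A nearly optimal reward must therefore fit those wins already. The set consisting of the Condorcet winner gives one axiom, and the top segments of the majority ranking give the other.

Secondly, the same argument gives three of the four axioms for majority-vote labels. For the fourth, Pareto optimality, we move just two rewards. All proofs are in Appendix A and rely on no outside result.

## 2 Preliminaries: Reward Modeling and the Majority Graph

**Preference Profiles.** Fix a prompt with responses $1,\dots,n$, where $n\ge2$. A profile records the labelers' pairwise comparisons. It is *complete* if each labeler supplies a strict ranking of all responses. Let $\mathcal P(i\succ j)$ be the fraction of comparisons between $i$ and $j$ won by $i$. We draw an *arc* $i\to j$ when $\mathcal P(i\succ j)>1/2$, so a tied pair has no arc.

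**Reward Modeling.** As in Xiao et al., rewards are unrestricted vectors $r\in\mathbb R^n$. Put $\sigma(u)=1/(1+e^{-u})$ and $\ell(u)=-\log\sigma(u)$. The function $\ell$ is positive and decreasing, with $\ell(0)=\log2$ and $\ell(u)\to0$ as $u\to\infty$.

*Standard RLHF* minimizes the average of $\ell(r_i-r_j)$ over the recorded comparisons $i\succ j$. *Copeland RLHF* minimizes

$$
\mathcal L(r)=\sum_{i\to j}\ell(r_i-r_j). \tag{1}
$$

We write $\mathcal L^*=\inf_r\mathcal L(r)$ and call $\Delta(r)=\mathcal L(r)-\mathcal L^*$ the *excess loss*.

**Example 1 (No minimizer).** Suppose $c\to k$ for all $k\ne c$. Increasing $r_c$ always lowers $\mathcal L$, so the infimum is not attained. The first-order condition for $r_c$ would read $\sum_{k\ne c}\sigma(r_c-r_k)=n-1$, which has no solution.

## 3 Majority Axioms for Reward Modeling

In view of Example 1, we must say which ranking is returned when there is no minimizer. We use the convention of Ge et al. (2024).

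**Definition 1 (Output Ranking).** A ranking is an *output* if rewards that weakly decrease along it achieve loss arbitrarily close to the infimum.

An output exists because there are finitely many rankings and every reward weakly decreases along one of them. If a minimizer exists, sorting it gives an output, however its ties are broken.

**Definition 2 (Axioms).** We require the following of every output.

1. **Pareto optimality:** $a$ is above $b$ whenever $\mathcal P(a\succ b)=1$.
2. **Majority consistency:** a response placed first by more than half of the labelers is first.
3. **Pairwise majority consistency:** if the relation $\to$ is a strict ranking, called the *majority ranking*, then the output equals it.
4. **Condorcet consistency:** a response $c$ with $c\to k$ for all $k\ne c$, called the *Condorcet winner*, is first.

Each axiom asks that certain responses $a$ be above certain responses $b$. We prove the stronger statement that $r_a>r_b$ whenever $\Delta(r)$ is below a fixed positive threshold. No output can then place $b$ above $a$. The statement also applies to exact minimizers and to the tail of every minimizing sequence, so the results do not depend on the convention in Definition 1.

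### 3.1 Why Is One Label per Pair Enough?

**Assumption 1.** Each pair of distinct responses is compared exactly once. The comparisons may come from different labelers and may contain cycles.

**Theorem 1** (Theorem 3.3 of Xiao et al., with an explicit tolerance). *Under Assumption 1, standard RLHF is pairwise majority consistent and Condorcet consistent. Every reward with $\Delta(r)<\log2$ satisfies the required comparisons strictly.*

The theorem rests on one inequality. Call a set $S$ of responses *undefeated* if no arc enters $S$ from outside.

**Lemma 1.** *Let $S$ be undefeated, and let $a\to b$ with $a\in S$ and $b\notin S$. Then every reward $r$ satisfies*

$$
\ell(r_a-r_b)\le\Delta(r).
$$

*In particular, $\Delta(r)<\log2$ implies $r_a>r_b$.*

The proof uses only that $\ell$ is nonincreasing and tends to zero. Theorem 1 therefore also holds for the probit, exponential and hinge losses, with $\ell(0)$ in place of $\log2$.

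### 3.2 Majority-Vote Labels

**Theorem 2** (Theorem 3.4 of Xiao et al., with explicit tolerances). *On complete profiles with any number of labelers, Copeland RLHF satisfies all four axioms of Definition 2. The required comparisons hold strictly when $\Delta(r)<1/n$ for Pareto optimality, and when $\Delta(r)<\log2$ for the other three axioms.*

Only Pareto optimality needs a new argument, because a unanimous arc may lie on a cycle. We say that $a$ *covers* $b$ if $a\to b$ and, against every third response, the majority result of $a$ (win, tie or loss) is at least as good as that of $b$.

**Lemma 2.** *If $a$ covers $b$ and $r_a\le r_b$, then $\Delta(r)\ge1/n$.*

A Condorcet winner covers every other response, and each response in a majority ranking covers those below it. Lemma 2 alone thus proves both theorems, if one is content with the tolerance $1/n$ throughout.

## 4 Related Work

**Proofs through Scores.** The first-order identity linking BT rewards to win counts is due to Zermelo (1929), and Siththaranjan et al. (2024) brought it to RLHF. The shortest treatment we know is in the survey of Halpern et al. (2026, Theorem 1), which writes the score as an increasing function of the reward. That theorem assumes a finite minimizer, and the proof of Xiao et al. uses one as well. By Example 1, this route needs an added limiting argument to reach Theorem 1. Our proof of Theorem 1 needs neither that repair, nor the identity, nor the counting of wins.

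**Proofs without a Minimizer.** Shifting an undefeated set is a classical idea. It explains the connectivity condition for existence of the BT estimator (Zermelo, 1929; Ford, 1957). It is also a step in Zermelo's analysis of likelihood-maximizing sequences, presented by Camps, Mora and Saumell (2014, Theorem 2.2). That is the closest earlier argument, and Lemma 1 is a quantitative form of the step. Their theorem identifies the limit of the normalized strengths, and Condorcet consistency can be deduced from it. Its proof also uses compactness, the strongly connected case, and induction over components. Our observation is that the shift alone proves the axioms.

Ge et al. (2024, Theorem 3.6) proved pairwise majority consistency for majority-based losses with linear rewards. With one-hot features, this already gives that axiom in Theorems 1 and 2. It does not address a Condorcet winner placed above a cycle.

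**Pareto Optimality.** Noothigattu, Peters and Procaccia (2020) proved Pareto efficiency of maximum likelihood estimators under a related dominance condition on comparison counts. Covering is a standard notion in tournament theory (Miller, 1980), and the last step in the proof of Lemma 2 is the usual descent estimate for smooth functions. For restricted reward classes, Pareto optimality can fail (Ge et al., 2024; Hollender and Kraiczy, 2026).

## 5 Conclusion

With one label per pair, RLHF respects Condorcet winners and majority rankings because raising an undefeated set costs nothing. This gives a proof of a few lines that remains valid although the optimum is not attained. As in the original theorems, the main limitation is that the rewards must be free to vary independently. We do not treat the distributional axioms in Section 4 of Xiao et al., apart from a comment in Appendix B.

## A Proofs of the Results in Section 3

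### A.1 Proof of Lemma 1

Add $t>0$ to every reward in $S$. Since no arc enters $S$, no term of (1) increases, and the term for $a\to b$ becomes $\ell(r_a-r_b+t)$. Hence

$$
\mathcal L^*\le\mathcal L(r)-\ell(r_a-r_b)+\ell(r_a-r_b+t).
$$

Letting $t\to\infty$ gives $\ell(r_a-r_b)\le\Delta(r)$. If $r_a\le r_b$, it follows that $\Delta(r)\ge\ell(0)=\log2$. ∎

### A.2 Proof of Theorem 1

Under Assumption 1, the recorded comparisons are exactly the arcs, so the standard objective is $\mathcal L/\binom n2$. Let $\Delta(r)<\log2$.

If $c$ is a Condorcet winner, then $\{c\}$ is undefeated, and Lemma 1 gives $r_c>r_b$ for all $b\ne c$.

If $a$ is above $b$ in a majority ranking, then $a$ and the responses above it form an undefeated set that excludes $b$. Lemma 1 gives $r_a>r_b$. ∎

### A.3 Proof of Lemma 2

Let $g(t)$ be the loss after adding $t$ to $r_a$ and subtracting $t$ from $r_b$. We use $\ell'=\sigma-1$ and $\ell''=\sigma(1-\sigma)\le1/4$.

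For $i\in\{a,b\}$ and $k\notin\{a,b\}$, the derivative in $r_i$ of the loss on the pair $\{i,k\}$, evaluated at $r_i=u$, is

$$
h_{ik}(u)=\begin{cases}\sigma(u-r_k)-1&\text{if } i\to k,\\ 0&\text{if } i \text{ and } k \text{ tie},\\ \sigma(u-r_k)&\text{if } k\to i.\end{cases}
$$

Each expression is nondecreasing in $u$, and the three are listed in increasing order. Since $a$ covers $b$ and $r_a\le r_b$, we get $h_{ak}(r_a)\le h_{bk}(r_a)\le h_{bk}(r_b)$. Therefore

$$
g'(0)=-2\sigma(r_b-r_a)+\sum_{k\ne a,b}\bigl[h_{ak}(r_a)-h_{bk}(r_b)\bigr]\le-1.
$$

The arc $a\to b$ contributes at most $1$ to $g''$. At most $2(n-2)$ other arcs meet $a$ or $b$, and each contributes at most $1/4$. Thus $g''\le n/2$ everywhere, and Taylor's theorem gives

$$
\mathcal L^*\le g(2/n)\le g(0)-\frac2n+\frac n4\Bigl(\frac2n\Bigr)^2=\mathcal L(r)-\frac1n. \qquad ∎
$$

### A.4 Proof of Theorem 2

Section A.2 used Assumption 1 only to identify the objective with (1). It therefore gives pairwise majority consistency and Condorcet consistency here too. A response placed first by a majority is a Condorcet winner, which gives majority consistency.

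Suppose every labeler ranks $a$ above $b$. Then $a\to b$, and transitivity of the individual rankings gives $\mathcal P(a\succ k)\ge\mathcal P(b\succ k)$ for every third response $k$. Hence $a$ covers $b$, and Lemma 2 gives $r_a>r_b$ whenever $\Delta(r)<1/n$. ∎

## B Additional Remarks

Nothing in this appendix is used in the proofs.

**Sharpness of $\log2$.** Let $i\to j$ for all $i<j$, so that $\mathcal L^*=0$. Take $r_1=r_2=0$ and $r_k=-kT$ for $k\ge3$. The Condorcet winner is not strictly first, and $\Delta(r)\to\log2$ as $T\to\infty$. The constant in Theorem 1 therefore cannot be increased for any $n$.

**Tied Majorities.** The objective stated by Xiao et al. is (1), which omits tied pairs, and Theorem 2 treats it as stated. Their proof assumes that ties are absent or broken arbitrarily. Arbitrary tie-breaking leaves Section A.2 intact, but it can destroy Pareto optimality. For the rankings $1\succ2\succ3$ and $3\succ1\succ2$, it can create the cycle $1\to2\to3\to1$. Equal rewards are then optimal by convexity, although both labelers prefer $1$ to $2$.

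**Recovering the Copeland Order.** Suppose there are no ties, and let $w_i$ be the number of wins of $i$. For any $a\ne b$, the function $g$ of Section A.3 satisfies

$$
g'(0)=w_b-w_a+\sum_{k=1}^n\bigl[\sigma(r_a-r_k)-\sigma(r_b-r_k)\bigr].
$$

This is the classical computation. If $w_a>w_b$ and $r_a\le r_b$, then $g'(0)\le-1$, and the same Taylor step gives $\Delta(r)\ge1/n$. Every output is thus sorted by Copeland score, even when no minimizer exists.

**Group Preference Matching.** Xiao et al. also highlight the existence and uniqueness of a group preference matching distribution (their Theorems 4.6 and 4.7). It is defined by splitting the labelers into BT-representable groups and averaging the groups' BT distributions by group size. The uniqueness claim does not hold as stated. Consider two labelers with rankings $1\succ2\succ3$ and $3\succ2\succ1$. As one group, they tie every pair and give the uniform distribution. As separate groups, they are assigned weights proportional to $(1,q,q^2)$ and $(q^2,q,1)$ in the existence proof, with $0<q<1$ and $q\to0$. Response $2$ then has probability $q/(1+q+q^2)$, which is below $1/3$ both for each such $q$ and in the limit.
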